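# Strong Structural Controllability of Signed Networks with Arbitrary Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a necessary and sufficient combinatorial condition for all linear time-invariant (LTI) networks on a given signed digraph to be controllable. No assumption is made on the eigenvalues that the sign pattern admits. The condition requires the control nodes to meet certain node sets marked with roots of unity. With $N\ge2$ non-control nodes, it involves $2\sum_{q\le N}\varphi(q)$ test eigenvalues, where $\varphi$ is Euler's function, and no smaller test set works for all such networks. An exact condition is also obtained for undirected networks with symmetric weights. Finally, for a fixed number of control nodes, controllability is decided in polynomial time when the links are bidirectional, and in linear time when the weights are also symmetric.

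## I. Introduction

The interconnection graph of a large dynamical network is often known far better than the strengths of its links. It is then natural to ask whether the graph alone guarantees that the network can be steered from a given set of nodes.

Strong structural controllability [1] asks for controllability of every system with a prescribed zero-nonzero pattern. This property is well understood. It is characterized by two zero forcing tests, one for the zero eigenvalue and one for all other eigenvalues [2]–[4].

In networks with cooperative and antagonistic interactions [5], one also knows the sign of each link. The corresponding property, *sign controllability*, goes back to [6], which treats a nonnegative system matrix with one positive input vector. An exact criterion was found in [7] for strict systems, whose definition restricts the diagonal entries, among other things. Hartung, Reissig, and Svaricek [8] gave an exact criterion for patterns that admit only real eigenvalues. These criteria are NP-hard to check. Sign stabilizability is studied in [9], and the area is surveyed in [10].

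Building on the signed zero forcing game of [11], Mousavi, Haeri, and Mesbahi [12] introduced games that certify the controllability of zero, positive, and negative eigenvalues. They deduced a sufficient condition for controllability, again for patterns with only real eigenvalues. Later work treats diffusively coupled signed networks [13] and, for unsigned patterns, prescribed sets of modes [14] and attainable eigenvalue angles [15]. To our knowledge, no exact combinatorial criterion has been given for general sign patterns, either with independent weights or with symmetric weights.

Our main result, Theorem 2, removes the real-eigenvalue hypothesis of [8] and [12] and is necessary and sufficient for every sign pattern. We show that the possible uncontrollable eigenvalues form a union of the origin, rays, and sectors taken from a partition defined by Farey fractions. Each of these is tested by marking nodes with roots of unity of bounded order. Theorem 3 determines exactly which tests are needed. For $N$ non-control nodes their number is asymptotic to $6N^2/\pi^2$, compared with three in the real case.

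Theorem 4 gives the exact condition for symmetric weights. Theorem 5 shows that the conditions can be checked in polynomial time on networks of bounded treewidth, and on bidirectional networks with a fixed number of control nodes. Examples show that the theorem of [12] fails without its spectral hypothesis, and that the criterion of [8] is not necessary for symmetric weights.

## II. Preliminaries

The imaginary unit is $\mathrm i$, the identity matrix is $I$, and its $j$th column is $e_j$. Subvectors and submatrices are written $\nu_X$ and $A_{XY}$. We identify the signs $+$ and $-$ with $1$ and $-1$.

A *sign pattern* is a matrix $P\in\{+,-,0,?\}^{n\times n}$. As in [12], the symbol $?$ occurs only on the diagonal and stands for an arbitrary real number. Put
$$\Sigma(+)=\{1\},\qquad \Sigma(-)=\{-1\},\qquad \Sigma(0)=\emptyset,\qquad \Sigma(?)=\{1,-1\}.$$
The values permitted by a symbol $s$ are exactly the sums $\sum_{\sigma\in\Sigma(s)}\sigma a_\sigma$ with all $a_\sigma>0$.

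The *signed graph* $G_s=(V,E,P)$ has node set $V=\{1,\dots,n\}$ and an edge $(v,u)$ from $v$ to $u$, labeled $P_{uv}$, whenever $P_{uv}\ne0$. The sign of a directed path or cycle is the product of its edge signs. The class $\mathcal Q(G_s)$ consists of all real matrices with pattern $P$. If $P$ is symmetric, $\mathcal Q^{\rm sym}(G_s)$ consists of the symmetric ones. For minors and tree decompositions we follow [16].

A finite list of complex numbers is *balanced* if it has a vanishing linear combination in which all coefficients are positive. The empty list is balanced. Deleting zeros or repeated entries, or scaling entries by positive numbers, does not affect this property. A list is balanced exactly when the convex cone it generates is the origin, a line, or the plane. This gives the following test.

**(B)** A finite set of points on the unit circle is balanced if and only if it is empty, or is an antipodal pair, or each of its points is followed by another at a counterclockwise angle in $(0,\pi)$.

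In particular, a real list is balanced exactly when it is zero or contains both signs.

The *Farey fractions* of order $N$ are the reduced fractions in $[0,1]$ with denominator at most $N$. They cut $[0,1]$ into $\Phi(N)=\sum_{q\le N}\varphi(q)$ open *Farey intervals*. For $J\subseteq[0,1]$, let
$$\mathcal K(J)=\{re^{\pm \mathrm i\pi t}: r>0,\ t\in J\}.$$
The *cells* of order $N$ are $\{0\}$ and the sets $\mathcal K(J)$, where $J$ is a single Farey fraction or a Farey interval. They partition $\mathbb C$. All cells except $\mathcal K((0,1/N))$ and $\mathcal K((1-1/N,1))$ are called *essential*. For $N\ge2$ there are $2\Phi(N)$ essential cells.

Let $\mathcal T_N$ consist of the Farey fractions of order $N$ and the mediants $(a+c)/(b+d)$ of all Farey intervals $(a/b,c/d)$ other than the first and the last. Its denominators are at most $2N$. Each essential cell contains exactly one of the numbers $0$ and $e^{\mathrm i\pi t}$, $t\in\mathcal T_N$. For instance,
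$$\mathcal T_3=\{0,\ 1/3,\ 2/5,\ 1/2,\ 3/5,\ 2/3,\ 1\}.$$

### A. Problem Formulation

We study the networks
$$\dot x=Ax+Bu,\qquad A\in\mathcal Q(G_s),\qquad B=[e_{j_1},\dots,e_{j_m}].\tag{1}$$
The nodes in $V_C=\{j_1,\dots,j_m\}$ are the *control nodes*. The other $N=n-m\ge1$ nodes are the *followers*. We call $(G_s,V_C)$ *controllable* (resp., *stabilizable*) if every system (1) is controllable (resp., stabilizable).

A number $\lambda\in\mathbb C$ is an *uncontrollable eigenvalue* of $(A,B)$ if some nonzero $\nu\in\mathbb C^n$ satisfies
$$\nu^TA=\lambda\nu^T,\qquad \nu_{V_C}=0.\tag{2}$$

**Proposition 1** (Popov–Belevitch–Hautus test [17]). *A pair $(A,B)$ is controllable if and only if it has no uncontrollable eigenvalue. It is stabilizable if and only if it has none with nonnegative real part.*

Let $\mathcal U$ be the set of all uncontrollable eigenvalues that occur as $A$ ranges over $\mathcal Q(G_s)$. For symmetric $P$, define $\mathcal U^{\rm sym}$ in the same way from $\mathcal Q^{\rm sym}(G_s)$. Our problem is to decide from the signed graph whether these sets are empty.

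This setting includes arbitrary sign patterns for the input matrix. Given patterns $P_A$ and $P_B$ with $N$ states and $m$ inputs, take
$$P=\begin{bmatrix}P_A&P_B\\0&0\end{bmatrix}$$
and let the last $m$ nodes be the control nodes. Then (2) is exactly the eigenvector test for the original pair.

## III. Forts

We describe controllability through its obstructions. This section recalls the obstructions to classical zero forcing and then defines their signed versions.

### A. Classical Forts

In a simple undirected graph, a *fort* is a nonempty node set $F$ such that no node outside $F$ has exactly one neighbor in $F$. A set is a zero forcing set if and only if it meets every fort [18]. Algebraically, a fort is a possible support of an eigenvector, and the definition says that no equation contains just one nonzero term.

### B. Signed Forts

Once signs are prescribed, two nonzero terms need not be able to cancel. We therefore record the direction of each term.

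**Definition 1.** For $\lambda\in\mathbb C$, $\mu\in\mathbb C^n$, and $v\in V$, let $L_v(\lambda,\mu)$ be the list consisting of $-\lambda\mu_v$ and the numbers
$$\sigma\mu_u,\qquad u\in V,\quad \sigma\in\Sigma(P_{uv}).$$

**Definition 2.** A *$\lambda$-fort* is a nonempty set $F\subseteq V$ together with a *marking* $\mu\in\mathbb C^n$ such that $|\mu_v|=1$ on $F$, $\mu_v=0$ outside $F$, and $L_v(\lambda,\mu)$ is balanced for every $v\in V$. The fort has *order $k$* if $\mu_v^k=1$ for all $v\in F$.

If $k$ is even and $\lambda$ is zero or a $k$th root of unity, a fort of order $k$ is a finite combinatorial object. Its marks are residues modulo $k$, and (B) is checked by comparing residues.

**Example 1.** Take the directed cycle $1\to2\to3\to1$ and a node $4$ with edges to $1,2,3$. Let all edges be positive, and put $\omega=e^{2\pi \mathrm i/3}$. The marking $(1,\omega,\omega^2,0)$ makes $\{1,2,3\}$ an $\omega$-fort. Indeed, the list at each cycle node is an antipodal pair, and the nonzero entries at node $4$ are $1,\omega,\omega^2$.

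### C. Alternating Forts

Symmetric weights couple the equations at different nodes. One further condition accounts for this coupling.

**Definition 3.** Let $P$ be symmetric, and let $(F,\mu)$ be a $0$-fort of order $2$. The digraph $D_\mu$ has node set $F\times\{1,-1\}$ and an arc
$$(u,s)\to(v,-s)\quad\text{whenever}\quad s\mu_u\mu_v\in\Sigma(P_{uv}),$$
where $u=v$ is allowed. The fort is *alternating* if every arc of $D_\mu$ lies on a directed cycle.

Equivalently, every node set of $D_\mu$ with no leaving arc has no entering arc.

**Example 2.** Consider the undirected graph on seven nodes with positive edges $\{1,2\},\{3,4\},\{1,6\},\{2,7\}$, negative edges $\{2,3\},\{1,4\},\{5,6\},\{5,7\}$, and a negative self-loop at node $1$. Marking nodes $1,\dots,5$ with $1$ gives a $0$-fort. It is not alternating. No arc leaves the set $\{(1,+),(2,-),(3,+),(4,-)\}$, while the arc $(1,-)\to(1,+)$ enters it.

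## IV. Strong Structural Controllability

We first recall the result to be improved. It is not used in our proofs, and we refer to [12] for the rules of its three games.

**Theorem 1** ([12]). *Suppose that every matrix with pattern $P$ has a real spectrum. If the signed, positive signed, and negative signed zero forcing games started from $V_C$ each color all nodes black, then $(G_s,V_C)$ is controllable.*

**Example 3.** The spectral hypothesis cannot simply be dropped. In Example 1, let $V_C=\{4\}$. In the first game each cycle node forces its successor. In the second, the cycle receives the marks $+,+,+$, and node $4$ blackens it. In the third, the marks are $+,-,+$, node $3$ blackens nodes $1$ and $3$, and node $1$ forces node $2$. All three games therefore succeed. Yet with unit weights, $\nu=(1,\omega,\omega^2,0)^T$ satisfies (2) for $\lambda=\omega$.

### A. Directed Networks

The first lemma adapts the balancing criterion for real sign patterns [19] and complex ray patterns [20]. Its cases $\lambda=0,1,-1$ give, in our language, the real-eigenvalue criterion of [8].

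**Lemma 1.** *Given $\lambda$ and $\nu$, some $A\in\mathcal Q(G_s)$ satisfies $\nu^TA=\lambda\nu^T$ if and only if every list $L_v(\lambda,\nu)$ is balanced. Hence $\lambda\in\mathcal U$ if and only if some $\lambda$-fort is disjoint from $V_C$. For real $\lambda$, the fort can be taken of order $2$.*

*Proof.* Column $v$ of the equation can be written as
$$-\lambda\nu_v+\sum_{u}\ \sum_{\sigma\in\Sigma(P_{uv})}a_{uv\sigma}\,\sigma\nu_u=0,\qquad a_{uv\sigma}>0.$$
It is solvable exactly when $L_v(\lambda,\nu)$ is balanced, and different columns involve different unknowns. Dividing each nonzero $\nu_u$ by its modulus preserves balancedness and gives a marking. For real $\lambda$, the vector in (2) can be chosen real. ∎

The set $\mathcal U$ is invariant under conjugation and positive scaling, so it remains to study $\lambda=e^{\mathrm i\pi t}$ with $t\in[0,1]$. Both $t$ and the marks still range over a continuum. The next lemma reduces them to finite sets. Its cycle argument is of the kind used for circular colorings [21]. Farey fractions also govern the eigenvalue region of stochastic matrices [22].

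**Lemma 2.** *Let $F$ be an $e^{\mathrm i\pi t}$-fort with $|F|\le N$.*

1. *If $t$ and $t'$ lie in the same Farey interval of order $N$, then $F$ can be marked as an $e^{\mathrm i\pi t'}$-fort.*
2. *If $t=p/q$, then $F$ can be marked as an $e^{\mathrm i\pi t}$-fort of order $2qN$.*

*Proof.* Write $\mu_u=e^{\mathrm i\pi\theta_u}$ for $u\in F$. In units of $\pi$, the nonzero entries of the lists have angles $\theta_u$, $\theta_u+1$, or $\theta_u+t+1$. By (B), whether the lists are balanced is determined by the signs of the numbers
$$\theta_u-\theta_w-\epsilon t-c,\qquad u,w\in F,\quad \epsilon\in\{-1,0,1\},\quad c\in\mathbb Z.\tag{3}$$
In both parts it suffices to preserve these signs.

1) For each triple $(u,w,\epsilon)$, put $\delta=\theta_u-\theta_w-\epsilon t$ and require
$$\theta'_u-\theta'_w\le \epsilon t'+\lceil\delta\rceil,\tag{4}$$
with strict inequality if $\delta\notin\mathbb Z$. Consider this constraint together with the one for $(w,u,-\epsilon)$. They force $\theta'_u-\theta'_w-\epsilon t'$ to equal $\delta$ if $\delta\in\mathbb Z$, and to lie in $(\lfloor\delta\rfloor,\lceil\delta\rceil)$ otherwise. Thus any solution of (4) preserves the signs in (3).

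Represent (4) by an arc from $w$ to $u$ of length $\epsilon t'+\lceil\delta\rceil$. A simple directed cycle, possibly a loop, has at most $N$ arcs. Its length is therefore $kt'+c$ for integers $k,c$ with $|k|\le N$.

The vector $\theta$ solves (4) with $t$ in place of $t'$. Summing around the cycle gives $kt+c\ge0$, with strict inequality if the cycle contains a strict constraint. The numbers $kt+c$ and $kt'+c$ have the same sign, because a Farey interval contains no fraction with denominator at most $N$.

We can therefore shorten all strict arcs by a small positive amount without creating a cycle of negative length. After doing so, let $\theta'_u$ be the least length of a walk ending at $u$, the empty walk included. These numbers are finite and satisfy (4), strictly where required.

2) Write $q\theta_u=k_u+f_u$ with $k_u\in\mathbb Z$ and $0\le f_u<1$. Let $r_u\in\{0,\dots,N-1\}$ be the number of distinct values $f_w$ smaller than $f_u$, and set
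$$\theta'_u=\frac{k_u+r_u/N}{q}.$$
After multiplication by $q$, each number in (3) is an integer plus $f_u-f_w$. Passing to $\theta'$ keeps that integer and replaces $f_u-f_w$ by $(r_u-r_w)/N$. These two differences lie in $(-1,1)$ and have the same sign. Hence the signs in (3) are preserved, and each $e^{\mathrm i\pi\theta'_u}$ is a $2qN$th root of unity. ∎

The two cells next to the real axis need no tests of their own.

**Lemma 3.** *Let $\lambda=e^{\mathrm i\pi t}\in\mathcal U$. If $0<t<1/N$, then $1\in\mathcal U$. If $1-1/N<t<1$, then $-1\in\mathcal U$.*

*Proof.* Let $0<t<1/N$, and take $A$ and $\nu$ as in (2). Write $\nu_u=|\nu_u|e^{\mathrm i\pi\theta_u}$ on the support $F$ of $\nu$. The intervals $[\theta_u,\theta_u+t]$ have total length at most $Nt<1$. Hence there is a real $\beta$ such that none of them meets $\beta+\mathbb Z$. Put
$$x=\operatorname{Im}(e^{-\mathrm i\pi\beta}\nu),\qquad y=\operatorname{Im}(e^{-\mathrm i\pi\beta}\lambda\nu).$$
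Both vectors vanish outside $F$, and $x_uy_u>0$ on $F$. Since $A$ is real, $x^TA=y^T$. Multiplying column $u$ of $A$ by $x_u/y_u$ for each $u\in F$ gives $A'\in\mathcal Q(G_s)$ with $x^TA'=x^T$. Thus $1\in\mathcal U$.

For the second statement, apply the first to the pattern $-P$ and the eigenvalue $-\bar\lambda=e^{\mathrm i\pi(1-t)}$. ∎

We can now state the main result.

**Theorem 2.** *Let $G_s$ be any signed graph, with control set $V_C$ and $N$ followers. Then $\mathcal U$ is a union of cells of order $N$. Moreover, $(G_s,V_C)$ is controllable if and only if $V_C$ meets*

1. *every $0$-fort of order $2$, and*
2. *every $e^{\mathrm i\pi p/q}$-fort of order $2qN$, for each $p/q\in\mathcal T_N$.*

*It is stabilizable if and only if the same holds with 2) restricted to $p/q\le1/2$.*

*Proof.* A fort disjoint from $V_C$ has at most $N$ nodes. Lemma 1, Lemma 2(1), and invariance under conjugation and scaling show that $\mathcal U$ is a union of cells.

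By Lemma 3, a nonempty $\mathcal U$ contains an essential cell. It then contains $0$ or $e^{\mathrm i\pi p/q}$ for some $p/q\in\mathcal T_N$. By Lemma 1 and Lemma 2(2), one of the listed forts is disjoint from $V_C$. Conversely, any such fort gives a point of $\mathcal U$ by Lemma 1.

For $N\ge2$, the closed right half-plane is a union of cells. Its only inessential cell is $\mathcal K((0,1/N))$, which Lemma 3 reduces to the test at $1$. For $N=1$, the set $\mathcal U$ is real, since $\nu$ in (2) has only one nonzero entry. In both cases the statement on stabilizability follows from Proposition 1. ∎

**Example 4.** Take disjoint negative directed cycles of lengths $2,4,\dots,2^k$, and one control node with an edge to one node of each cycle. A $\lambda$-fort of followers that meets the cycle of length $2^j$ must contain it, and then $\lambda^{2^j}<0$. This holds for at most one $j$. The list at the control node would thus have exactly one nonzero entry, so no such fort exists. The network is controllable, although all its nonzero eigenvalues are non-real. If the signs are forgotten, at least $k$ control nodes are needed, since the eigenvalue $1$ can then have geometric multiplicity $k$.

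Call $\Lambda\subseteq\mathbb C$ a *test set for $N$* if $\mathcal U\cap\Lambda\ne\emptyset$ for every uncontrollable signed network with $N$ followers. The next theorem shows that no test eigenvalue in Theorem 2 can be omitted.

**Theorem 3.** *Let $N\ge2$. Every essential cell of order $N$ equals $\mathcal U$ for some signed network with $N$ followers. Consequently, $\Lambda$ is a test set for $N$ if and only if it meets every essential cell. The least size of a test set is*
$$2\Phi(N)=\left(\frac6{\pi^2}+o(1)\right)N^2.$$

*Proof.* It suffices to use at most $N$ followers. Indeed, adding a separate component consisting of one edge from a new control node to a new follower does not change $\mathcal U$. The three real cells are realized by one follower with no loop, a positive loop, or a negative loop.

Let $\mathcal K(J)$ be a non-real essential cell, and choose $t_0\in J$. Let $d$ be the denominator of $t_0$ if $J$ is a Farey fraction, and let $d=N$ otherwise. Then $2\le d\le N$ and $1/d\le t_0\le1-1/d$. Put $s_k=\operatorname{sign}\sin(\pi kt_0)$, so that $s_1,\dots,s_{d-1}\ne0$. Use the followers $0,\dots,d-1$ and the following edges:

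- a positive edge from $k$ to $k+1$, for $0\le k\le d-2$;
- edges from $d-1$ to $0$ and $1$ with signs $-s_{d-1}$ and $s_d$, the second omitted if $s_d=0$;
- for each $2\le k\le d-1$, edges from a separate control node to $0,1,k$ with signs $s_{k-1},-s_k,+$.

For $\lambda=0$, the equations (2) give $\nu_1=\dots=\nu_{d-1}=0$ and then $\nu_0=0$. Thus $0\notin\mathcal U$.

For $|\lambda|=1$, the lists at nodes $0,\dots,d-2$ are balanced exactly when $\mu_k=\lambda^k\mu_0$ for all $k$. The remaining lists show that $\lambda\in\mathcal U$ if and only if all the lists
$$(s_{k-1},\ -s_k\lambda,\ \lambda^k),\qquad 2\le k\le d,\tag{5}$$
are balanced.

Let $\lambda=1$, and take the least $k$ with $kt_0\ge1$. Then $2\le k\le d$, $s_{k-1}=1$, and $s_k\le0$, so (5) is not balanced. For $\lambda=-1$, take the least $k$ with $k(1-t_0)\ge1$. Since $\sin(\pi jt_0)=(-1)^{j+1}\sin(\pi j(1-t_0))$, all nonzero entries of (5) equal $(-1)^k$. Hence $\mathcal U$ contains no real number.

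Now let $\lambda=e^{\mathrm i\pi t}$ with $0<t<1$. The numbers $1$ and $\lambda$ are linearly independent over $\mathbb R$, and
$$\sin(\pi t)\,\lambda^k=\sin(\pi kt)\,\lambda-\sin(\pi(k-1)t).$$
Therefore all lists (5) are balanced if and only if
$$\operatorname{sign}\sin(\pi kt)=s_k,\qquad 1\le k\le d.\tag{6}$$

Every $t\in J$ satisfies (6). Conversely, assume (6). A nonzero $s_k$ determines the parity of $\lfloor kt\rfloor$, and consecutive values of $\lfloor kt\rfloor$ differ by $0$ or $1$. By induction, $\lfloor kt\rfloor=\lfloor kt_0\rfloor$ for every $k\le d$ with $s_k\ne0$. If $J$ is an interval, this holds for all $k\le N$ and none of these $kt$ is an integer, so $t\in J$. If $J=\{t_0\}$, then $dt$ is an integer, so $dt=\lfloor(d-1)t\rfloor+1=dt_0$. Hence $\mathcal U=\mathcal K(J)$.

A test set must therefore meet every essential cell. The converse holds because every nonempty $\mathcal U$ contains an essential cell. The asymptotic formula is the classical estimate $\Phi(N)\sim3N^2/\pi^2$. ∎

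### B. Undirected Networks

With symmetric weights all eigenvalues are real, but the columns of $A$ can no longer be chosen independently. We show that this matters only at zero. That case uses the correspondence between balanced edge weights and closed alternating walks from [23], which we prove in the form needed.

**Theorem 4.** *Let $P$ be symmetric. A nonzero real number belongs to $\mathcal U^{\rm sym}$ if and only if it belongs to $\mathcal U$. Also, $0\in\mathcal U^{\rm sym}$ if and only if some alternating fort is disjoint from $V_C$. Hence $(A,B)$ is controllable for all $A\in\mathcal Q^{\rm sym}(G_s)$ if and only if $V_C$ meets every alternating fort, and every $1$-fort and $(-1)$-fort of order $2$.*

*Proof.* Let $\lambda$ be real, let $(F,\mu)$ be a $\lambda$-fort of order $2$ disjoint from $V_C$, and let $\nu$ be a real vector with sign vector $\mu$. Suppose that a symmetric block $A_{FF}$ with pattern $P_{FF}$ satisfies $\nu_F^TA_{FF}=\lambda\nu_F^T$. Then it extends to a matrix in $\mathcal Q^{\rm sym}(G_s)$ satisfying (2). Indeed, for each $v\notin F$, balancedness lets us choose the entries $A_{uv}=A_{vu}$, $u\in F$, with $\sum_{u\in F}\nu_uA_{uv}=0$. These entries affect no other equation, because $\nu_v=0$. The entries with both indices outside $F$ affect no equation. It thus suffices to construct $A_{FF}$.

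Let $\lambda=1$. For $u,v\in F$, put $W_{uv}=n$ if $\mu_u\mu_v\in\Sigma(P_{uv})$, put $W_{uv}=0$ if $P_{uv}=0$, and put $W_{uv}=-1$ otherwise. The balanced list at $v\in F$ contains $-\mu_v$, so it also contains $\mu_v$. Thus column $v$ of $W$ has an entry $n$, and its sum $r_v$ is positive. Set
$$A_{uv}=\frac{\mu_u\mu_vW_{uv}}{\sqrt{r_ur_v}},\qquad \nu_u=\mu_u\sqrt{r_u}.$$
This block is symmetric, has pattern $P_{FF}$, and satisfies $\sum_{u\in F}\nu_uA_{uv}=\nu_v$. Hence $1\in\mathcal U$ implies $1\in\mathcal U^{\rm sym}$. Scaling, and replacing $P$ by $-P$, covers all nonzero real numbers. The inclusion $\mathcal U^{\rm sym}\subseteq\mathcal U$ is clear.

Let $\lambda=0$, and denote the arc $(u,s)\to(v,-s)$ of $D_\mu$ by $(u,v,s)$. For any fixed $\nu$ with sign vector $\mu$, the symmetric blocks with pattern $P_{FF}$ are exactly those given by
$$\nu_uA_{uv}\nu_v=\sum_s s\,w(u,v,s),$$
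where $w$ is positive on arcs, zero elsewhere, and symmetric in $u,v$. The equation $\nu_F^TA_{FF}=0$ is then equivalent to
$$\sum_v w(u,v,s)=\sum_v w(v,u,-s),\qquad u\in F,\quad s=\pm1.\tag{7}$$
This says that $w$ is a circulation on $D_\mu$.

Exchanging the first two arguments of $w$ only permutes the equations (7). Hence any circulation that is positive on all arcs can be averaged to a symmetric one. Such a circulation exists exactly when every arc lies on a directed cycle. So a suitable block exists if and only if the fort is alternating. By Lemma 1, the sign vector of every nonzero real solution of (2) with $\lambda=0$ marks a $0$-fort, which completes the proof. ∎

**Example 5.** In Example 2, let $V_C=\{6,7\}$. For a fort of followers, the lists at the control nodes give $\mu_1=\mu_5=\mu_2$. If $\lambda\ne0$, the list at node $5$ gives $\mu_5=0$, and those at nodes $1$ and $2$ then give $\mu_4=\mu_3=0$. If $\lambda=0$, the lists at nodes $2$ and $3$ show that all five marks are equal, and this fort is not alternating. The network is therefore controllable for all symmetric weights. Since $0\in\mathcal U$, no test that is valid for independent weights, including those of [8] and [12], can certify this.

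### C. Networks with Few Control Nodes

If there are no edges or loops among the followers, controllability means that every matrix with the pattern of the control edges has full row rank. Deciding this is coNP-hard [19]; see also [7], [8]. We show that for bidirectional networks the difficulty disappears when $m$ is fixed.

**Definition 4.** A network is *bidirectional* if any two distinct followers are joined in both directions or not at all. The two directions may have different signs. We write $H$ for the resulting simple undirected graph on the followers.

The zero forcing number of a graph bounds its treewidth [24]. The next lemma gives a counterpart for signed networks. Its rank computation is an instance of the relation between generic rank and disjoint paths in [25].

**Lemma 4.** *Consider a bidirectional network with $m\ge1$ control nodes, and put $r=m^3+2m+1$. If $H$ has an $(m+3)\times3r$ grid minor, then $1\in\mathcal U$.*

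*Proof.* Delete all edges entering $V_C$, which does not change $\mathcal U$. Note that every connected node set of $H$ is strongly connected in $G_s$. Disjoint paths below are node-disjoint.

*Step 1: finding positive cycles.* We claim that any subgraph of $H$ with a $3\times3$ grid minor carries a positive directed cycle of length at least two. Such a subgraph contains a subdivision of $K_4$. If some edge of the subdivision has the same sign in both directions, it gives a positive $2$-cycle. Otherwise, reversing a path or cycle of length $\ell$ multiplies its sign by $(-1)^\ell$. An odd cycle is then positive in one of its two directions.

If the subdivision is bipartite, two of its four branch nodes lie on the same side. They are joined by three internally disjoint paths of even length. Two of these have the same sign and together form a positive cycle. This proves the claim.

Split the top three rows of the grid into $r$ blocks of size $3\times3$, and choose a positive cycle $\Gamma_i$ within the branch sets of block $i$. The other rows give disjoint connected sets $X_1,\dots,X_m$, which avoid all these cycles. Take the lower $m$ branch sets of one column under block $i$, and extend their union by a shortest path within that block until it contains a neighbor of $\Gamma_i$. This gives a connected set $Y_i$ that is disjoint from $\Gamma_i$ and meets every $X_j$. The connected sets $\Delta_i=\Gamma_i\cup Y_i$ are pairwise disjoint.

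*Step 2: selecting cycles.* Let $\kappa\le m$ be the minimum over $j$ of the maximum number of disjoint paths from $V_C$ to $X_j$. By Menger's theorem, there are an index $j_0$ and a set $S_0$ of $\kappa$ nodes that meets every path from $V_C$ to $X_{j_0}$.

For each $j$, fix $\kappa$ disjoint paths from $V_C$ to $X_j$. Cut a path short as soon as it has met $m$ different cycles $\Gamma_i$. The resulting paths meet at most $m^3$ cycles in total. Let $J$ consist of the indices $i$ for which $\Gamma_i$ meets none of these paths and $\Delta_i\cap S_0=\emptyset$. Then $|J|\ge r-m^3-m=m+1$.

Form $G'$ as follows. For each $i\in J$, delete all edges starting in $\Gamma_i$ and merge $\Gamma_i$ into a single node $\gamma_i$. We claim that for every $h\in J$, the graph $G'$ contains $\kappa$ disjoint paths from $V_C$ to $\{\gamma_i:i\in J\setminus\{h\}\}$.

Let $S$ be a set of fewer than $\kappa$ nodes of $G'$. Some $X_j$ avoids $S$, and so does one of the $\kappa$ paths retained for this $j$. If that path was cut short, it meets $m$ cycles with indices outside $J$. For one of these indices $\Delta_i$ avoids $S$, and it leads to $X_j$. In either case, $X_j$ is reachable from $V_C$ in $G'-S$. At least $m$ disjoint sets have the form $Y_i\cup\{\gamma_i\}$ with $i\in J\setminus\{h\}$, so one of them avoids $S$. Its node $\gamma_i$ is reachable through $X_j$ and $Y_i$. Menger's theorem now gives the claim.

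*Step 3: a rank computation.* Let $R$ be the set of followers outside the cycles $\Gamma_i$, $i\in J$. Since $\Gamma_i$ is positive, there is a vector $\xi^i$, equal to $\pm1$ on $\Gamma_i$ and zero elsewhere, with $\xi^i_v=P_{uv}\xi^i_u$ for each edge $(v,u)$ of $\Gamma_i$.

Take $A\in\mathcal Q(G_s)$ with spectral norm less than $1$. Let $M$ have the rows $(\xi^i)^TA$, $i\in J$. For $y\in\mathbb R^J$, define $\nu$ to be $y_i\xi^i$ on $\Gamma_i$, zero on $V_C$, and
$$\nu_R^T=y^TM_{JR}(I-A_{RR})^{-1}.$$
Then $(\nu^TA)_v=\nu_v$ for $v\in R$, and $(\nu^TA)_{V_C}=y^TT$, where
$$T=M_{JV_C}+M_{JR}(I-A_{RR})^{-1}A_{RV_C}.$$

We first show that $\operatorname{rank}T\le\kappa$. Impose on $y$ the $\kappa$ linear conditions $(\nu^TA)_v=0$, $v\in S_0$. Since $S_0\subseteq R\cup V_C$, they imply $\nu_{S_0}=0$. Let $Z$ be the set of followers reachable from $V_C\setminus S_0$ in $G_s-S_0$. Then $Z\subseteq R$, because a path to $\Gamma_i$ with $i\in J$ could be continued through $\Delta_i$ to $X_{j_0}$.

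All out-neighbors of $Z\cup(V_C\setminus S_0)$ lie in $Z\cup S_0$. Hence $\nu_Z^T=\nu_Z^TA_{ZZ}$, so $\nu_Z=0$, and then $y^TT=0$. The left kernel of $T$ thus has codimension at most $\kappa$.

Next fix $h\in J$, and consider the $\kappa$ paths from Step 2. Give the corresponding edges of $G_s$ weight $1$ and all other edges weight $0$. Then $A_{RR}$ is nilpotent, and the $\kappa\times\kappa$ minor of $T$ indexed by the ends of the paths equals $\pm1$. This minor avoids row $h$ and is a nonzero rational function of the edge weights. The matrices in $\mathcal Q(G_s)$ of norm less than $1$ form a nonempty open set in the space of edge weights. We can therefore choose one of them, $A$, for which these minors are nonzero for all $h\in J$ simultaneously.

*Step 4: the eigenvector.* For this $A$, deleting any row of $T$ leaves its rank equal to $\kappa$. This is also true when $\kappa=0$. So for each $h$, some left null vector of $T$ is nonzero in position $h$. A generic combination gives $y^TT=0$ with every $y_i\neq0$.

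For the corresponding $\nu$, the lists $L_v(1,\nu)$ with $v\in R\cup V_C$ are balanced, since the column equations hold there. Let $v\in\Gamma_i$ with $i\in J$, and let $u$ be its successor on the cycle. The real list $L_v(1,\nu)$ contains both $-\nu_v$ and $P_{uv}\nu_u=\nu_v\ne0$, so it is balanced too. By Lemma 1, $1\in\mathcal U$. ∎

The last theorem uses three standard results.

- There is a polynomial $f$ such that every graph of treewidth at least $f(g)$ has a $g\times g$ grid minor [26].
- For fixed $w$, one can find a tree decomposition of width at most $w$, or determine that none exists, in linear time [27].
- Every fixed property of labeled graphs expressible in monadic second-order logic is decidable in linear time on graphs of bounded treewidth [28].

**Theorem 5.** *Let the network be given by its list of labeled edges.*

1. *For fixed $w$, controllability of $(G_s,V_C)$ is decidable in polynomial time if the undirected graph underlying $G_s$ has treewidth at most $w$.*
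2. *For fixed $m\ge1$, controllability of bidirectional networks with $m$ control nodes is decidable in polynomial time.*
3. *For fixed $m\ge1$ and symmetric $P$, controllability for all $A\in\mathcal Q^{\rm sym}(G_s)$ is decidable in time $O(n+|E|)$.*

*Proof.* 1) By Theorem 2, it suffices to perform $O(N^2)$ searches for a $\lambda$-fort of followers. In each search the order $k\le4N^2$ is even, and $\lambda$ is zero or a $k$th root of unity.

For a list $L$, let $\operatorname{pos}L$ be the set of its combinations with all coefficients positive. The list is balanced exactly when $0\in\operatorname{pos}L$, and concatenating lists adds these sets. In our searches, $\operatorname{pos}L$ is the origin, an open ray, a line, an open sector of angle at most $\pi$, or the plane. Its defining directions are $k$th roots of unity. There are $O(k^2)$ such sets, and their sums can be computed by comparing integer exponents.

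Use a nice tree decomposition in which each edge is introduced exactly once [16]. A state at a bag records the mark of each bag node $v$, the set $\operatorname{pos}$ of the entries of $L_v$ contributed by the edges introduced so far, and whether a nonzero mark has been used. The attainable states are computed from the leaves:

- A new node receives any mark, which must be zero for a control node, and the set $\{0\}$.
- A new edge $(v,u)$ adds its contribution to the set at $v$.
- When $v$ is forgotten, the contribution of $-\lambda\mu_v$ is added. The state is kept only if the resulting set contains zero.
- At a join, two states with equal marks are combined by adding their sets. A nonzero mark has been used if it was used on either side.

By induction, the attainable states are exactly those of the partial markings that balance all forgotten nodes. A fort exists exactly when the empty root bag has a state that used a nonzero mark. Each bag has $k^{O(w+1)}$ states, so the running time is polynomial.

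2) Put $g=3(m^3+2m+1)$, which is at least $m+3$. Test whether $H$ has treewidth less than $f(g)$. If it does not, Lemma 4 shows that the network is uncontrollable. If it does, add $V_C$ to every bag and apply part 1).

3) Perform the same test. If the treewidth is at least $f(g)$, then $1\in\mathcal U^{\rm sym}$ by Lemma 4 and Theorem 4. Otherwise $G_s$ has bounded treewidth, and it suffices to express the condition of Theorem 4 in monadic second-order logic. A marking of order $2$ is a pair of disjoint node sets. Balancedness of a real list is the first-order statement that it contains a positive entry if and only if it contains a negative one. The alternating condition says that every subset of $F\times\{1,-1\}$ with no leaving arc has no entering arc, and such a subset is again a pair of node sets. ∎

## V. Conclusion

We have characterized strong structural controllability and stabilizability for every signed network by means of forts marked with roots of unity. We have also determined all sets of test eigenvalues that suffice for controllability with a given number $N\ge2$ of followers. For symmetric weights, the exact condition differs from the real part of the directed one only at the zero eigenvalue. With a fixed number of control nodes, the conditions can be checked in polynomial time for bidirectional networks and in linear time for symmetric weights, although the dependence on that number is large. We leave open whether a polynomial-time test exists for general directed networks with a fixed number of control nodes.
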